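\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Rd}{Round}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Extragradient Methods with Optimally Sparse Iterates for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how sparse the approximate solutions of a monotone variational inequality can be, and how fast they can be found from sparse points alone. Suppose that a solution has $\ell_1$-norm at most $R$ and that each component of the operator is $L$-Lipschitz in the $\ell_p$-norm, $1<p\le2$. We show that there is a point with $\cO(k)$ nonzero entries whose $\ell_\infty$-residual is $\cO(LRk^{1/p-3/2})$, in every dimension. This order is optimal. It extends bounds that discrepancy theory gives for matrices to all nonlinear monotone operators, and it fails without monotonicity. For operators that are $L$-Lipschitz in the usual Euclidean sense, we give a randomized extragradient method that reaches residual $\varepsilon$ with $\cO(\sqrt{LR/\varepsilon}\,\log(LR/\varepsilon))$ evaluations in expectation. Its output and all the points it evaluates have $\cO(LR/\varepsilon)$ nonzero entries. This sparsity is optimal, and the number of evaluations is optimal among sparse methods up to the logarithm. In contrast, extragradient methods based on shrinkage can need order $(LR/\varepsilon)^2$ nonzero entries.
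\end{abstract}

\section{Introduction}
Korpelevich's extragradient method \cite{Kor} and its Bregman version, due to Nemirovski \cite{Nem}, are standard solvers for convex-concave saddle point problems and monotone variational inequalities. In high dimension one would like them to work with sparse vectors. A sparse solution is easier to store and to interpret, and the operator is often much cheaper to evaluate at a sparse point.

With sparsity in mind, Zhang \cite{Zhang} allowed the Bregman distance to be generated by a nonsmooth function and obtained sparse extragradient and extrapolation methods, in which every step ends with a shrinkage. That paper proves an $\cO(1/k)$ rate for averaged iterates. It gives no bound on the number of nonzero entries, notes that the averages may be dense, and leaves open the balance between sparsity and computational cost. Two questions lie behind this. How many nonzero entries does a given accuracy require? How many evaluations are needed if the operator is only evaluated at points of that sparsity?

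The first question is well understood in two special situations. In smooth convex minimization, greedy methods give $k$-sparse points with objective error $\cO(1/k)$ \cite{Cla10,SSZ}; the proofs use descent of the objective. For linear maps, sampling gives approximate equilibria of matrix games with support $\cO(\varepsilon^{-2}\log d)$ \cite{Alt,LY}, and discrepancy theory \cite{Spe} gives sharper approximate Carath\'eodory theorems \cite{DNTT,RR}. In particular, Reis and Rothvoss \cite{RR} obtain the $\ell_\infty$-error $\cO(k^{-1/2-1/q})$ for matrices whose columns lie in the unit $\ell_q$-ball, $q>2$. A nonlinear monotone operator $F$ has no objective to decrease, and the set $\{u:\|F(u)\|_\infty\le\varepsilon\}$ need not be convex. Thus neither approach applies directly.

As for the second question, it was discovered very recently that the Steiner points used in convex body chasing \cite{BKLLS} accelerate first-order methods on $\ell_1$-balls \cite{MG,Log}. Loginov et al.\ \cite{Log} double the classical rate exponent for monotone variational inequalities in this way. Steiner points are dense in general.

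In this paper, we answer both questions, the second in the Euclidean setting and up to one logarithm. Accuracy is measured by the $\ell_\infty$-residual, which is a stronger criterion than the usual gap functions. Theorem \ref{thm1} shows that every monotone operator with $\ell_p$-Lipschitz components admits $\cO(k)$-sparse points with residual $\cO(k^{-1/2-1/q})$, where $1/p+1/q=1$. In other words, under monotonicity, nonlinearity costs nothing in the order of approximation. Theorem \ref{thm2} shows that, for Euclidean Lipschitz operators, such a point can be found at the accelerated rate without ever evaluating the operator at a point of larger order of sparsity. Both results rest on Proposition \ref{sample}: a small random set of coordinates can absorb most of the $\ell_1$-mass of an approximate solution. To the best of our knowledge, this proposition and the two theorems are new for nonlinear monotone operators.

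Section \ref{se2} collects the tools. Section \ref{se3} describes two algorithmic frameworks, and Section \ref{se4} states the assumptions and the main property behind each framework. Section \ref{se5} contains the sparsity and complexity results with their lower bounds, and Section \ref{se6} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{se2}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$-norm, and $\|u\|_0$ for the number of nonzero entries of $u$. For $A\subset[d]:=\{1,\dots,d\}$, the vector $u_A$ agrees with $u$ on $A$ and vanishes on the complement $A^c$. The letter $C$ denotes absolute constants, which may change from line to line.

Throughout, $F:\RR^d\to\RR^d$ is an operator and
\[
Z:=\{u\in\RR^d:\ Bu=b,\ u_i\ge0\text{ for }i\in P\},
\]
where $P\subset[d]$ and $B$ has $r\ge0$ rows. This covers $\RR^d$, the nonnegative orthant, and products of $r$ simplices. We seek $\bar z\in Z$ such that
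\begin{equation}\label{vi}
\langle F(\bar z),w-\bar z\rangle\ge0\quad\text{for all }w\in Z.
\end{equation}
With $N_Z(u)$ denoting the normal cone, the residual of $u\in Z$ is
\[
\res(u):=\min\{\|F(u)+n\|_\infty:\ n\in N_Z(u)\}.
\]
For $Z=\RR^d$ it equals $\|F(u)\|_\infty$. For $\supp a\subset A$ and $0<\rho\le D$, we use the polytopes
\begin{equation}\label{W}
W(a,A,D,\rho):=\{w\in Z:\ \|w-a\|_1\le D,\ \|w_{A^c}\|_1\le\rho\}.
\end{equation}

\subsection{Monotone operator tools}
The operator $F$ is monotone if $\langle F(u)-F(v),u-v\rangle\ge0$ for all $u,v\in\RR^d$. The next two notions are versions of the enlargement of \cite{BIS} and the accuracy certificate of \cite{NOR}.

\begin{definition}
We call $(z,g)\in Z\times\RR^d$ an $\epsilon$-pair if $\langle F(w)-g,w-z\rangle\ge-\epsilon$ for all $w\in Z$.
\end{definition}

\begin{definition}
An $\epsilon$-certificate for $F-g$ on a set $W$ consists of finitely many points $x_t\in W$ and weights $\alpha_t\ge0$ with sum one such that
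\[
\sum_t\alpha_t\langle F(x_t)-g,x_t-w\rangle\le\epsilon\quad\text{for all }w\in W.
\]
\end{definition}

A certificate on a small polytope yields a pair on the whole of $Z$.

\begin{lemma}\label{cert}
Let $F$ be monotone, let $(x_t,\alpha_t)$ be an $\epsilon$-certificate for $F-g$ on $W=W(a,A,D,\rho)$, and put $z':=\sum_t\alpha_tx_t$. A linear program gives a vector $g'$ such that $(z',g')$ is an $\epsilon$-pair and
\begin{equation}\label{shift}
\rho\|g'-g\|_\infty\le2\epsilon+2\langle F(u)-g,u-z'\rangle\quad\text{for all }u\in W(a,A,D/2,\rho/2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu(v):=\max\{\|v\|_1/D,\|v_{A^c}\|_1/\rho\}$, so that $W=\{w\in Z:\nu(w-a)\le1\}$. The dual norm satisfies $\nu^*(y)\ge\rho\|y\|_\infty$. The affine function $\ell(w):=\sum_t\alpha_t\langle F(x_t)-g,x_t-w\rangle$ is at most $\epsilon$ on $W$. As $Z$ and $\nu$ are polyhedral, linear programming duality gives $y$ with
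\[
\ell(w)-\langle y,w-a\rangle+\nu^*(y)\le\epsilon\quad\text{for all }w\in Z.
\]
By monotonicity, $\ell(w)\ge\langle F(w)-g,z'-w\rangle$. Put $g':=g-y$. The bound $\nu^*(y)\ge\langle y,z'-a\rangle$ shows that $(z',g')$ is an $\epsilon$-pair. Taking $w=u$ and using $\langle y,u-a\rangle\le\nu^*(y)/2$ gives \eqref{shift}.
\end{proof}

\subsection{Rounding and localization tools}
The first tool is a standard vertex argument.

\begin{lemma}\label{round}
Let $c\in Z$ with $\|c_{A^c}\|_1\le\rho$, let $h\in\RR^d$, and let $\tau\in(0,\infty]$. There is a point $x=\Rd_{A,\tau}(c,h)\in Z$ with $x_A=c_A$, $\supp x\subset\supp c$, $\|x_{A^c}\|_1=\|c_{A^c}\|_1$, and
\[
\langle h,x\rangle\le\langle h,c\rangle,\qquad\|x-c\|^2\le2\tau\rho,\qquad\|x_{A^c}\|_0\le\rho/\tau+r+1.
\]
In particular, $\Rd_{A,\tau}(\cdot,h)$ maps $W(a,A,D,\rho)$ into itself.
\end{lemma}

\begin{proof}
Let $T:=\{i\notin A:0<|c_i|<\tau\}$. Consider the polytope given by $Bx=b$, $x_i=c_i$ for $i\notin T$, $0\le\sign(c_i)x_i\le\tau$ for $i\in T$, and $\sum_{i\in T}\sign(c_i)x_i=\|c_T\|_1$. It contains $c$. Let $x$ be a vertex minimizing $\langle h,\cdot\rangle$. At most $r+1$ coordinates in $T$ lie strictly between their bounds, and all other nonzero entries of $x_{A^c}$ have modulus at least $\tau$. Finally, $\|x-c\|^2\le\|x-c\|_\infty\|x-c\|_1\le2\tau\rho$.
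\end{proof}

The second tool is the stability of the Steiner point \cite{BKLLS}, which was applied to optimization on $\ell_1$-balls in \cite{MG,Log}. We need a form that does not depend on $d$, and prove it in the Appendix.

\begin{lemma}\label{steiner}
Let $K_0$ be a compact convex subset of an $\ell_1$-ball of radius $D$, let $\delta>0$, and put $\Gamma:=\max\{D/\delta,2\}$. There is a rule that chooses a center $c_t$ from $K_0,\dots,K_t$ and has the following property. If each $K_{t+1}$ is a compact convex subset of $K_t$ that does not meet $\{w:\|w-c_t\|\le\delta\}$, then $K_T$ is empty for some $T\le C\Gamma\log\Gamma$.
\end{lemma}

\section{Algorithmic frameworks}\label{se3}
We now describe two frameworks. The first computes a certificate from sparse points, whose average may be much denser than the points themselves. The second calls the first repeatedly and turns this average into a sparse point with small residual.

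\subsection{Rounded extragradient method}
Let a nonempty set $W=W(a,A,D,\rho)$, a vector $g$, and $\epsilon,L>0$ be given. Put $\delta^2:=\epsilon/(13L)$, $\tau:=\delta^2/(2\rho)$ and $K_0:=W$. At step $t\ge0$, the rounded extragradient method (REG) takes $c_t$ from Lemma \ref{steiner} and forms $W_t:=\{w\in W:\|w-c_t\|\le\delta\}$. If $W_t$ is empty, it sets $K_{t+1}:=K_t$. Otherwise it picks any $w_t\in W_t$ and computes
\begin{equation}\label{reg}
\left\{\begin{array}{lll}
\bar x_t&=&\Rd_{A,\tau}(w_t,0),\\
\bar w_t&\in&\arg\min_{w\in W_t}\langle F(\bar x_t)-g,w\rangle,\\
x_t&=&\Rd_{A,\tau}(\bar w_t,F(\bar x_t)-g),\\
K_{t+1}&=&\{w\in K_t:\ \langle F(x_t)-g,x_t-w\rangle\ge\epsilon\}.
\end{array}\right.
\end{equation}
It stops when $K_{t+1}$ is empty. As in the classical method, the first evaluation predicts a point and the second drives the update. We call $\bar x_t$ and $x_t$ the iterates; $F$ is evaluated nowhere else.

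\subsection{Support sampling method}
Let $L,R>0$, $q\in[2,\infty)$, and $k=4^J\ge r^2$ with an integer $J\ge1$ be given. Put $\gamma:=\frac12+\frac1q$ and, for $0\le j\le J$,
\begin{equation}\label{par}
\rho_j:=2R\,4^{-j},\qquad\kappa_j:=k\,2^{-j},\qquad m_j:=3\cdot10^6\kappa_j,\qquad\lambda_j:=2000\sqrt q\,L\rho_j\kappa_j^{-\gamma}.
\end{equation}
The numerical constants have not been optimized. The support sampling method (SSM) can use any routine that computes certificates.

\medskip\noindent\textbf{Start.} Set $A_0:=\emptyset$. Compute a $\lambda_0\rho_0$-certificate for $F$ on $W(0,\emptyset,\rho_0,\rho_0)$, and let $(z_0,g_0)$ be the pair from Lemma \ref{cert}.

\medskip\noindent\textbf{Stages $j=0,\dots,J-1$.} Repeat the following trial until it is accepted.
\begin{enumerate}
\item Form $S\subset A_j^c$ by including each $i$ independently with probability $\min\{1,m_j|(z_j)_i|/\rho_j\}$.
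\item Put $W:=W((z_j)_{A_j},A_j\cup S,526\rho_j,\rho_{j+1})$. Reject if $|S|>4m_j$ or $W$ is empty.
\item Compute a $\lambda_{j+1}\rho_{j+1}$-certificate for $F-g_j$ on $W$, and let $(z',g')$ be the pair from Lemma \ref{cert}.
\item If $\|g'-g_j\|_\infty\le4\cdot10^6\lambda_j$, accept and set $(A_{j+1},z_{j+1},g_{j+1}):=(A_j\cup S,z',g')$.
\end{enumerate}

\noindent\textbf{Finish.} With $\Lambda:=L+\lambda_J/\rho_J$, output the point $\hat u$ given by
\begin{equation}\label{fin}
\left\{\begin{array}{lll}
x&=&\Rd_{A_J,\infty}(z_J,0),\\
u^+&\in&\arg\min_{w\in Z}\{\langle F(x)-g_J,w\rangle+\Lambda\|w-z_J\|_1^2\},\\
\hat u&=&\Rd_{A_J,\infty}(u^+,0).
\end{array}\right.
\end{equation}
Each stage divides the mass allowed outside $A_j$ by four, while the sample size is only halved. For this reason the sample sizes and the errors $\lambda_j$ both decrease geometrically. Reaching a small residual through a sequence of shrinking subproblems is in the spirit of recursive regularization \cite{AZ}.

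\section{Iteration properties of the algorithmic frameworks}\label{se4}
The analysis uses the following assumptions.

\begin{assumption}\label{mono}
The operator $F$ is monotone, and \eqref{vi} has a solution $\bar z$ with $\|\bar z\|_1\le R$.
\end{assumption}

\begin{assumption}\label{comp}
For a given $p\in[1,2]$, we have $\|F(u)-F(v)\|_\infty\le L\|u-v\|_p$ for all $u,v\in\RR^d$. We write $q$ for the exponent conjugate to $p$, and $\gamma:=\frac12+\frac1q=\frac32-\frac1p$.
\end{assumption}

\begin{assumption}\label{eucl}
We have $\|F(u)-F(v)\|\le L\|u-v\|$ for all $u,v\in\RR^d$.
\end{assumption}

Assumption \ref{comp} constrains each component of $F$ separately. For $p=2$ it follows from Assumption \ref{eucl}, and its best constant can be smaller by a factor $\sqrt d$.

\begin{proposition}\label{propreg}
Under Assumption \ref{eucl}, REG stops after at most $C\Gamma\log\Gamma$ steps, where $\Gamma=\max\{D\sqrt{13L/\epsilon},2\}$. The points $x_t$, with suitable weights, form an $\epsilon$-certificate for $F-g$ on $W$. Every iterate has at most $|A|+26L\rho^2/\epsilon+r+1$ nonzero entries.
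\end{proposition}

The next result is the core of the paper. It is the reason why the trials of SSM are accepted.

\begin{proposition}\label{sample}
Let $F$ be monotone and satisfy Assumption \ref{comp} with $p\in(1,2]$. For $\rho>0$ and $\kappa\ge\max\{r,1\}$, put
\[
m:=3\cdot10^6\kappa,\qquad\lambda:=2000\sqrt q\,L\rho\,\kappa^{-\gamma}.
\]
Let $(z,g)$ be a $\lambda\rho$-pair with $\|z_{A^c}\|_1\le\rho$. Let $S$ contain each $i\in A^c$ independently with probability $\pi_i:=\min\{1,m|z_i|/\rho\}$. Then, with probability at least $3/4$, there is a point $u\in W(z_A,A\cup S,263\rho,\rho/8)$ such that
\begin{equation}\label{good}
\langle F(u)-g,w-u\rangle\ge-520\lambda\|w-u\|_1\quad\text{for all }w\in Z.
\end{equation}
\end{proposition}

Here is the idea of the proof. We add to $F$ a bounded damping term and an $\ell_1$-penalty whose thresholds are low and random on $S$ and high elsewhere. Monotonicity forces most of the active coordinates in $S$ to be sensitive to their own thresholds. An integration by parts bounds the total sensitivity by the $\ell_1$-norm, so only a small fraction of $S$ presses hard against its threshold. Since $S$ is random, the same holds for the unsampled coordinates, and their high thresholds then remove most of their mass.

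The passage from sampled to unsampled coordinates follows Clarkson's sampling argument \cite{Cla95}. Counting active coordinates through a divergence is familiar from the degrees of freedom of the lasso \cite{ZHT}. The damping plays a role similar to that of the regularizers in \cite{PV}.

\section{Sparsity and iteration complexity}\label{se5}

\subsection{Main results}
Our first theorem concerns the best sparsity that can be achieved.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{mono} and \ref{comp} hold with $p\in(1,2]$. For every $k\ge\max\{r^2,1\}$ there is a point $\hat u\in Z$ with
\begin{equation}\label{main}
\|\hat u\|_0\le Ck,\qquad\|\hat u\|_1\le CR,\qquad\res(\hat u)\le C\sqrt q\,\frac{LR}{k^{1/2+1/q}}.
\end{equation}
With $k$ rounded up to the form $4^J$, $J\ge1$, SSM stops almost surely and outputs such a point. Each of its stages takes at most two trials in expectation.
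\end{theorem}

The endpoint $p=1$ is the usual setting of Bregman methods on simplices.

\begin{corollary}\label{cor}
If Assumptions \ref{mono} and \ref{comp} hold with $p=1$, then for every $k\ge\max\{r^2,1\}$ there is $\hat u\in Z$ with $\|\hat u\|_0\le Ck$, $\|\hat u\|_1\le CR$ and $\res(\hat u)\le CLR\sqrt{\log(2+d/k)/k}$.
\end{corollary}

\begin{proof}
Take $q=\max\{2,\log(d/k)\}$ and let $p$ be its conjugate. Since $\|v\|_1\le d^{1/q}\|v\|_p$, Theorem \ref{thm1} applies with the constant $Ld^{1/q}$. It remains to note that $(d/k)^{1/q}\le e$.
\end{proof}

Our second theorem shows that, in the Euclidean setting, all evaluations can be made at the optimal order of sparsity.

\begin{theorem}\label{thm2}
Suppose that Assumptions \ref{mono} and \ref{eucl} hold. Let $\varepsilon>0$ and $s:=LR/\varepsilon+r^2+2$. Run SSM with $q=2$, a suitable $k\le Cs$, and certificates computed by REG. Then:
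\begin{itemize}
\item the output satisfies $\res(\hat u)\le\varepsilon$ and $\|\hat u\|_1\le CR$;
\item the output and all points at which $F$ is evaluated lie in $Z$ and have at most $Cs$ nonzero entries;
\item the expected number of evaluations of $F$ is at most $C\sqrt s\,\log s$.
\end{itemize}
\end{theorem}

Theorem \ref{thm2} counts evaluations of $F$ only, and auxiliary vectors such as $c_t$ and $z_j$ may be dense. Apart from the Steiner points, all steps are explicit convex programs. One may instead take for $c_t$ the Euclidean projection of $a$ onto $K_t$. Then $\|c_t-a\|^2$ grows by at least $\delta^2$ per step, and the theorem holds with $Cs$ evaluations.

\subsection{Saddle point problems and games}
Let $f(x,y)$ be convex-concave and differentiable, and let $F=[\nabla_xf;-\nabla_yf]$. Then $F$ is monotone, and for $\hat u=[\hat x;\hat y]\in Z$ and $w=[x;y]\in Z$,
\[
f(\hat x,y)-f(x,\hat y)\le\langle F(\hat u),\hat u-w\rangle\le\res(\hat u)\,\|\hat u-w\|_1.
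\]
So the results above also bound the duality gap on $\ell_1$-balls. The converse fails: already for $f(x,y)=x^2-y^2$, a gap of order $\varepsilon$ allows a residual of order $\sqrt\varepsilon$.

More generally, let $Z$ be a product of $r$ simplices and let $F$ collect the marginal costs of the players in a monotone game. Then $R=r$. If $\res(\hat u)\le\varepsilon$, every action used by a player has marginal cost within $2\varepsilon$ of that player's best action. For fixed $r$ and $L$, such well-supported equilibria therefore exist with total support $\cO(\varepsilon^{-1/\gamma})$ for fixed $p>1$, and $\cO(\varepsilon^{-2}\log(2+d\varepsilon^2))$ for $p=1$.

\subsection{Lower bounds}
All the examples below have $Z=\RR^d$ and a zero of $F$ with $\ell_1$-norm $R$.

\begin{proposition}\label{lower}
Let $L,R>0$, let $s,n\ge1$ be integers, and let $p\in[1,2]$.
\begin{enumerate}
\item[(a)] There is a bilinear saddle point problem satisfying Assumption \ref{comp} such that $\res(u)\ge LRs^{-1/2-1/q}/6$ whenever $\|u\|_0\le s$. For $p=2$ it also satisfies Assumption \ref{eucl}.
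\item[(b)] There is a nonmonotone operator satisfying Assumption \ref{comp} such that $\res(u)\ge LRs^{-1/q}/2$ whenever $\|u\|_0\le s$.
\item[(c)] Suppose that a randomized method makes at most $n$ evaluations, and that its evaluation points and its output have at most $s$ nonzero entries. If it reaches residual $\varepsilon$ with probability at least $1/2$ on all bilinear saddle point problems satisfying Assumptions \ref{mono} and \ref{eucl}, in all dimensions, then $\varepsilon\ge LR/(2n^2)$.
\item[(d)] For every positive integer $N<(LR/2\varepsilon)^2$, there is a saddle point problem satisfying Assumptions \ref{mono} and \ref{eucl} with the following property. Start the sparse extragradient or sparse extrapolation method of \cite{Zhang} at zero, with any parameters. Then every iterate or average of iterates with residual at most $\varepsilon$ has at least $N$ nonzero entries.
\end{enumerate}
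\end{proposition}

By (a), the order in $k$ in Theorem \ref{thm1} and the sparsity in Theorem \ref{thm2} are optimal. By (b), the factor $k^{-1/2}$ in \eqref{main} is lost without monotonicity. By (c), the number of evaluations in Theorem \ref{thm2} is optimal up to the logarithm among all methods whose sparsity does not grow with the dimension. By (d), shrinkage alone can be quadratically worse in sparsity.

\section{Conclusion}\label{se6}
Starting from the sparse extragradient method of \cite{Zhang}, we have found the optimal trade-off between sparsity and residual for monotone variational inequalities, for every $p\in(1,2]$. For Euclidean Lipschitz operators it is attained by a method with sparse iterates and a nearly optimal number of evaluations. We do not know whether the logarithm in Theorem \ref{thm2} or the randomization can be removed, nor the optimal number of sparse evaluations under Assumption \ref{comp} alone. Our constants are large, and a practical version would require further work.

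\section*{Appendix: The missing proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf The proof of Lemma \ref{steiner}}:
After translating, scaling and decreasing $\delta$ if necessary, we may assume that $K_0$ lies in the unit $\ell_1$-ball and $\delta=1/\Gamma$. Fix a horizon $T$ and put $n:=\lceil16\Gamma^2\rceil T$. For a nonempty polytope $Q\subset\RR^n$ with support function $h_Q$, the Steiner point is
\[
\mathrm{st}(Q):=\EE[\xi\,h_Q(\xi)]=\EE[\nabla h_Q(\xi)]\in Q,
\]
where $\xi$ is standard Gaussian and the equality is integration by parts.

We gradually assign coordinates of $\RR^d$ to distinct slots in $[n]$, starting with none. Let $\Pi_t:\RR^d\to\RR^n$ copy the coordinates assigned before step $t$ to their slots and fill the other slots with zeros. Let $Q_0$ be the unit $\ell_1$-ball of $\RR^n$. At step $t$, choose $c_t:=\Pi_t^\top\mathrm{st}(Q_t)$, so that $\|c_t\|_1\le1$.

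If $K_{t+1}$ is nonempty, there is a unit vector $e$ with $\langle e,w-c_t\rangle\ge\delta$ on $K_{t+1}$. Set its entries of modulus at most $\delta/4$ to zero. The resulting vector $e'$ has at most $16\Gamma^2$ nonzero entries, and $\langle e',w-c_t\rangle\ge\delta/2$ on $K_{t+1}$ because $\|w-c_t\|_1\le2$. Assign unused slots to the new coordinates in $\supp e'$, and put
\[
f_t:=\Pi_{t+1}e',\qquad Q_{t+1}:=\{y\in Q_t:\ \langle f_t,y-\mathrm{st}(Q_t)\rangle\ge\delta/2\}.
\]
The set $Q_t$ is invariant under sign changes in the slots unused before step $t$, so $\mathrm{st}(Q_t)$ vanishes there. Hence $\langle f_t,\mathrm{st}(Q_t)\rangle=\langle e',c_t\rangle$. Also $\langle f_t,\Pi_{t'}w\rangle=\langle e',w\rangle$ for all $t'>t$. It follows that $\Pi_tK_t\subset Q_t$ for every $t$, so the rule is defined as long as $K_t$ is nonempty.

Suppose that $K_T$ is nonempty. The functions $\Delta_t:=h_{Q_t}-h_{Q_{t+1}}$ are nonnegative, and $\sum_{t<T}\Delta_t(\xi)\le2\|\xi\|_\infty$. Since $\mathrm{st}(Q_{t+1})\in Q_{t+1}$,
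\[
\frac{T\delta}2\le\sum_{t<T}\langle f_t,\mathrm{st}(Q_{t+1})-\mathrm{st}(Q_t)\rangle=-\EE\sum_{t<T}\langle f_t,\xi\rangle\Delta_t(\xi)\le2\,\EE\Big[\|\xi\|_\infty\max_{t<T}|\langle f_t,\xi\rangle|\Big].
\]
Both factors in the last expectation are bounded by the largest modulus of $n+T$ centered Gaussian variables of variance at most one. Thus $T\le C\Gamma\log(\Gamma T)$. This is false when $T$ is a sufficiently large multiple of $\Gamma\log\Gamma$. \qed

\bigskip\noindent{\bf The proof of Proposition \ref{propreg}}:
By Lemma \ref{round}, the points $\bar x_t$ and $x_t$ lie in $W$, within distance $2\delta$ of $c_t$. They have the stated sparsity because $\rho/\tau=26L\rho^2/\epsilon$. For $w\in W_t$ we have $\langle F(\bar x_t)-g,x_t-w\rangle\le\langle F(\bar x_t)-g,\bar w_t-w\rangle\le0$, and therefore
\[
\langle F(x_t)-g,x_t-w\rangle\le\langle F(x_t)-F(\bar x_t),x_t-w\rangle\le L\cdot4\delta\cdot3\delta<\epsilon.
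\]
So $K_{t+1}$ does not meet the ball of radius $\delta$ around $c_t$. This is also true when $W_t$ is empty. Lemma \ref{steiner} now bounds the number of steps. At termination, $\min_t\langle F(x_t)-g,x_t-w\rangle<\epsilon$ for all $w\in W$, and the minimax theorem gives the weights. \qed

\bigskip\noindent{\bf The proof of Proposition \ref{sample}}:
Put
\[
a:=z_A,\qquad\zeta:=z_{A^c},\qquad\tau:=\rho/\kappa,\qquad\mu:=\lambda/\rho\le\lambda/\tau,\qquad\sigma:=1-2/q\in[0,1).
\]
For a point $u$ we always write $v:=u-a$, so that $u-z=v-\zeta$.

\medskip\noindent\emph{Step 1: a randomly perturbed problem.}
For $i\in S$, let $\theta_i$ be uniform on $[\lambda,3\lambda]$, independently. For $i\notin S$, let $\theta_i:=256\lambda$. The entries of $\theta$ are independent, and $\theta$ determines $S\subset\supp\zeta$. Define $\eta(v):=(\eta_i(v_i))_i$ by
\[
\eta_i(t):=\mu t+\lambda\sign(t)\cdot\begin{cases}\min\{|t|/\tau,1\},&i\in S,\\ \min\{|t|/\tau,1\}^{2/q},&i\notin S.\end{cases}
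\]
Each $\eta_i$ is continuous, odd and $\mu$-strongly increasing, and $|\eta_i(t)|\le\lambda+\mu|t|$. For $i\in S$ it is $(2\lambda/\tau)$-Lipschitz.

We treat the equality constraints by a penalty. For $\beta>0$, let
\[
G(u):=F(u)-g+\beta B^\top(Bu-b),\qquad Z_0:=\{u:\ u_i\ge0\text{ for }i\in P\}.
\]
A continuous strongly monotone map on $\RR^d$ plus the subdifferential of a closed proper convex function has exactly one zero \cite{BC}. Hence there is a unique $u=u(\theta)\in Z_0$ such that
\begin{equation}\label{incl}
-G_i(u)=\eta_i(v_i)+\theta_is_i+n_i\ \ (i\in[d])\qquad\text{for some }s_i\in\partial|\cdot|(v_i),\ n\in N_{Z_0}(u).
\end{equation}
Multiplying \eqref{incl} by $u-z$ and using monotonicity, we obtain
\[
\langle F(z)-g+\eta(\zeta),u-z\rangle+\mu\|u-z\|^2+\beta\|Bu-b\|^2\le256\lambda\rho.
\]
Thus $\|u\|$ and $\beta\|Bu-b\|^2$ are bounded uniformly in $\beta$ and $\theta$, and every accumulation point of solutions as $\beta\to\infty$ lies in $Z$. Since $(z,g)$ is a $\lambda\rho$-pair and $F$ is continuous, for all large $\beta$ and all $\theta$ we have
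\begin{equation}\label{pair}
\langle G(u),u-z\rangle\ge\langle F(u)-g,u-z\rangle\ge-2\lambda\rho.
\end{equation}
We fix such a $\beta$ until the end of Step 4.

\medskip\noindent\emph{Step 2: an energy estimate.}
Call $i\in\supp\zeta$ \emph{quiet} if the solution has $v_i=0$ when $\theta_i$ is replaced by $3\lambda$ (which puts $i$ into $S$). Call it \emph{loud} otherwise. This property depends only on $(\theta_l)_{l\ne i}$.

If a solution has $v_i=0$, it remains a solution when $\theta_i$ is increased, even to $256\lambda$, because both forms of $\eta_i$ vanish at zero. By uniqueness, this has two consequences.
\begin{itemize}
\item If $i\in S$ is loud, then $v_i\ne0$.
\item If $i\notin S$ is quiet, then $v_i=0$, and the $i$-th relation in \eqref{incl} also holds with $3\lambda$ in place of $\theta_i$, for suitable $s_i$ and $n_i$.
\end{itemize}

For every $i$ we have $n_i(u_i-z_i)\ge0$ and $\eta_i(v_i)(v_i-\zeta_i)\ge-2\lambda|\zeta_i|$. Indeed, the latter product is nonnegative if $|v_i|\ge|\zeta_i|$. Otherwise $|\eta_i(v_i)|\le\lambda+\mu\rho=2\lambda$, while $\eta_i(v_i)v_i\ge0$. Therefore
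\[
-G_i(u)(u_i-z_i)\ge\theta_i|v_i|-(\theta_i+2\lambda)|\zeta_i|.
\]
For $i\in S$, and for quiet $i\notin S$, the coefficient $\theta_i+2\lambda$ can be replaced by $5\lambda$. Summing over $i$ and using \eqref{pair}, we get
\begin{equation}\label{energy}
\sum_i\theta_i|v_i|\le7\lambda\rho+256\lambda X,\qquad X:=\sum_{i\notin S,\ i\text{ loud}}|\zeta_i|.
\end{equation}
Since $X\le\rho$ and $\theta_i\ge\lambda$, we always have
\begin{equation}\label{l1}
\|v\|_1\le263\rho.
\end{equation}

\medskip\noindent\emph{Step 3: counting active sampled coordinates.}
Let $I:=\{i\in S:\ \theta_i\ge2\lambda,\ v_i\ne0\}$. We claim that
\begin{equation}\label{count}
\EE|I|\le5262\kappa.
\end{equation}
Condition on $S$, which fixes $\eta$. Comparing \eqref{incl} for two threshold vectors $\theta,\theta'$ and using the monotonicity of $G$, we obtain
\begin{equation}\label{sens}
\sum_l\big(\eta_l(v_l')-\eta_l(v_l)\big)(v_l'-v_l)\le-\sum_{i\in S}(\theta_i'-\theta_i)\big(|v_i'|-|v_i|\big).
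\end{equation}
The left side is at least $\mu\|v'-v\|^2$. So all the functions $v_l$ and $|v_l|$ are Lipschitz in $(\theta_i)_{i\in S}$, and by Rademacher's theorem they are differentiable almost everywhere. By \eqref{sens}, $D_i:=-\partial|v_i|/\partial\theta_i$ is nonnegative. Integration by parts in $\theta_i$ gives
\[
\int_\lambda^{3\lambda}(\theta_i-\lambda)D_i\,d\theta_i\le\int_\lambda^{3\lambda}|v_i|\,d\theta_i,
\]
since the boundary term is nonpositive. As $\theta_i-\lambda\ge\lambda$ on $I$, the bound \eqref{l1} yields
\begin{equation}\label{stein}
\lambda\,\EE\Big[\sum_{i\in I}D_i\ \Big|\ S\Big]\le263\rho.
\end{equation}

Next we bound $|I|$ in terms of $\sum_{i\in I}D_i$. Fix an interior point of the cube $[\lambda,3\lambda]^S$ at which all $v_l$ and $|v_l|$ are differentiable. Let $M:\RR^I\to\RR^d$ be the derivative of $v$ with respect to $(\theta_i)_{i\in I}$, let $e_i$ denote the coordinate vectors, and put
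\[
E:=\{l:|v_l|\ge\tau\},\qquad T:=\{l:0<|v_l|<\tau\}.
\]
Then $|E|\le263\kappa$ by \eqref{l1}. If $v_l=0$, then $|v_l|$ is at a minimum and has zero derivative, so the $l$-th row of $M$ vanishes. For $l\in T$, set
\[
c_l:=\eta_l'(v_l)-\mu=\begin{cases}\lambda/\tau,&l\in S,\\ \dfrac{2\lambda}{q\tau}\Big(\dfrac{|v_l|}\tau\Big)^{-\sigma},&l\notin S,\end{cases}
\qquad\text{and}\qquad\|y\|_c^2:=\sum_{l\in T}c_ly_l^2.
\]
In \eqref{sens}, take $\theta'=\theta+te_i$, drop the nonnegative terms with $l\notin T$, divide by $t^2$, and let $t\to0$. This gives
\begin{equation}\label{col}
\|Me_i\|_c^2\le D_i\qquad(i\in I).
\end{equation}

Let $\omega_l:=1$ for $l\in T\cap S$ and $\omega_l:=|v_l|/\tau$ for $l\in T\setminus S$. Then $c_l\ge\frac{2\lambda}{q\tau}\omega_l^{-\sigma}$ on $T$. With $\chi:=1+|S|/m$, we also have
\[
\sum_{l\in T}\omega_l\le|S|+263\kappa\le4\cdot10^6\kappa\chi.
\]
Let $y$ be supported on $T$. Since $\sigma=(2-p)/p$, H\"older's inequality gives
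\[
\|y\|_p^2\le\Big(\sum_{l\in T}\omega_l\Big)^\sigma\sum_{l\in T}\omega_l^{-\sigma}y_l^2\le4\cdot10^6\kappa^\sigma\chi\,\frac{q\tau}{2\lambda}\,\|y\|_c^2.
\]
The definition of $\lambda$ says that $\lambda^2=4\cdot10^6qL^2\tau^2\kappa^\sigma$. Hence, for such $y$,
\begin{equation}\label{holder}
L\|y\|_p\le\sqrt{\chi\lambda/\tau}\,\|y\|_c,\qquad\text{and}\qquad|y_i|\le\sqrt{\tau/\lambda}\,\|y\|_c\quad(i\in S).
\end{equation}

Consider the subspace
\[
V:=\{h\in\RR^I:\ (Mh)_E=0,\ BMh=0\},\qquad\dim V\ge|I|-|E|-r.
\]
For $h\in V$, the vector $Mh$ is supported on $T$. For $i\in I$ we have $u_i=v_i\ne0$. So near the chosen point, $n_i=0$ and $s_i$ is constantly $1$ or constantly $-1$. Take difference quotients of the $i$-th relation in \eqref{incl} in a direction $h\in V$. The penalty term contributes nothing in the limit because $BMh=0$. By Assumption \ref{comp} and \eqref{holder},
\[
|h_i|\le L\|Mh\|_p+\frac{2\lambda}\tau|(Mh)_i|\le3\sqrt{\chi\lambda/\tau}\,\|Mh\|_c\qquad(i\in I,\ h\in V).
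\]
Let $\Pi$ be the orthogonal projection of $\RR^I$ onto $V$, and apply this bound to $h=\Pi e_i$. Composing with $\Pi$ does not increase a Hilbert--Schmidt norm, so $\sum_i\|M\Pi e_i\|_c^2\le\sum_i\|Me_i\|_c^2$. By the Cauchy--Schwarz inequality and \eqref{col},
\[
\dim V=\sum_{i\in I}(\Pi e_i)_i\le\sqrt{|I|}\,\Big(\frac{9\chi\lambda}\tau\sum_{i\in I}D_i\Big)^{1/2}\le\frac{|I|}2+\frac{9\chi\lambda}{2\tau}\sum_{i\in I}D_i.
\]
Since $|E|+r\le264\kappa$, it follows that
\[
|I|\le528\kappa+\frac{9\chi\lambda}\tau\sum_{i\in I}D_i.
\]
The factor $\chi$ depends only on $S$, and $\EE\chi\le2$ because $\EE|S|\le m$. Thus \eqref{stein} gives $\EE|I|\le(528+18\cdot263)\kappa$, which is \eqref{count}.

\medskip\noindent\emph{Step 4: passing to the unsampled coordinates.}
For $i\in\supp\zeta$ we have $(1-\pi_i)|\zeta_i|\le\rho\pi_i/m$. Loudness of $i$ is independent of $\theta_i$. Moreover, $\theta_i\in[2\lambda,3\lambda]$ with probability $\pi_i/2$, and a loud $i$ with such a threshold belongs to $I$. Therefore
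\[
\EE X=\sum_{i\in\supp\zeta}(1-\pi_i)|\zeta_i|\,\PP(i\text{ loud})\le\frac{2\rho}m\sum_{i\in\supp\zeta}\frac{\pi_i}2\,\PP(i\text{ loud})\le\frac{2\rho}m\,\EE|I|\le\frac\rho{256}.
\]
Now \eqref{energy} gives $256\lambda\,\EE\|v_{S^c}\|_1\le8\lambda\rho$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{tail}
\|u_{(A\cup S)^c}\|_1\le\|v_{S^c}\|_1\le\rho/8.
\end{equation}
By \eqref{l1}, we always have $|\eta_i(v_i)+\theta_is_i|\le\lambda+263\lambda+256\lambda=520\lambda$. So for $w\in Z$, relation \eqref{incl} gives
\[
\langle F(u)-g,w-u\rangle=\langle G(u),w-u\rangle+\beta\|Bu-b\|^2\ge-520\lambda\|w-u\|_1.
\]

It remains to remove the penalty. For each large $\beta$, the sets $S$ for which some choice of thresholds gives \eqref{tail} form a family of probability at least $3/4$. There are finitely many families of subsets of $[d]$, so one family occurs along a sequence $\beta\to\infty$. For each $S$ in it, take an accumulation point of the corresponding solutions. It lies in $Z$ by Step 1, and it satisfies \eqref{l1}, \eqref{tail} and \eqref{good}. \qed

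\bigskip\noindent{\bf The proof of Theorem \ref{thm1}}:
We may assume that $k=4^J$ with $J\ge1$. Then $\kappa_j\ge\sqrt k\ge\max\{r,1\}$ for all $j\le J$, and $\lambda_{j+1}\le\lambda_j/2$ because $\gamma\le1$. Certificates always exist: the variational inequality of the continuous map $F-g$ on a nonempty polytope has a solution, and this single point is a $0$-certificate. By Lemma \ref{cert}, at every stage reached, $(z_j,g_j)$ is a $\lambda_j\rho_j$-pair with $\|(z_j)_{A_j^c}\|_1\le\rho_j$.

At the start, $\bar z\in W(0,\emptyset,\rho_0/2,\rho_0/2)$ and $\langle F(\bar z),\bar z-z_0\rangle\le0$. So \eqref{shift} gives $\|g_0\|_\infty\le2\lambda_0$.

Consider a trial at stage $j$, conditionally on the past. Markov's inequality gives $\PP(|S|>4m_j)\le1/4$. Hence, with probability at least $1/2$, we have $|S|\le4m_j$ and the point $u$ of Proposition \ref{sample} exists. In that case $W$ is nonempty, $u$ is admissible in \eqref{shift}, and $\|u-z'\|_1\le789\rho_j$. By \eqref{shift}, \eqref{good} and $\rho_j=4\rho_{j+1}$,
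\[
\|g'-g_j\|_\infty\le2\lambda_{j+1}+8\cdot520\cdot789\,\lambda_j\le4\cdot10^6\lambda_j.
\]
So each trial is accepted with probability at least $1/2$. Summing geometric series over the accepted trials, we get
\begin{equation}\label{sums}
|A_J|\le\sum_j4m_j\le Ck,\qquad\|z_J\|_1\le\rho_0+\sum_j526\rho_j\le CR,\qquad\|g_J\|_\infty\le C\lambda_0.
\end{equation}

Now consider \eqref{fin}. Write $\rho:=\rho_J=2R/k$ and $t:=\|u^+-z_J\|_1$. We have $\|x-z_J\|_1\le2\rho$, $\lambda_J\rho\le\Lambda\rho^2$, and $\|F(u)-F(v)\|_\infty\le\Lambda\|u-v\|_1$ for all $u,v$. The optimality condition for $u^+$ reads
\[
F(x)-g_J+y+n=0,\qquad n\in N_Z(u^+),\qquad\|y\|_\infty=2\Lambda t,\qquad\langle y,u^+-z_J\rangle=2\Lambda t^2.
\]
Multiplying by $u^+-z_J$ and using the pair property at $w=u^+$, we obtain
\[
2\Lambda t^2\le-\langle F(x)-g_J,u^+-z_J\rangle\le\Lambda\rho^2+\Lambda(t+2\rho)t.
\]
Thus $t\le3\rho$. Both $x$ and $z_J$ have mass at most $\rho$ outside $A_J$, and both $u^+$ and $\hat u$ have mass at most $4\rho$ there. It follows that $\|\hat u-x\|_1\le8\rho+3\rho+2\rho=13\rho$. Since $\supp\hat u\subset\supp u^+$, every constraint active at $u^+$ is active at $\hat u$, so $n\in N_Z(\hat u)$. Therefore
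\[
\res(\hat u)\le\|F(\hat u)-F(x)\|_\infty+\|y\|_\infty+\|g_J\|_\infty\le19\Lambda\rho+C\lambda_0\le C\sqrt q\,LRk^{-\gamma},
\]
where we used $\Lambda\rho=2LR/k+\lambda_J$. Finally, $\|\hat u\|_0\le|A_J|+r+1$ and $\|\hat u\|_1=\|u^+\|_1\le\|z_J\|_1+3\rho$. Together with \eqref{sums}, this proves \eqref{main}. \qed

\bigskip\noindent{\bf The proof of Theorem \ref{thm2}}:
Assumption \ref{comp} holds with $p=q=2$ and $\gamma=1$. By Theorem \ref{thm1}, a suitable $k=4^J\le Cs$ gives all the claims about the output.

Each call of REG uses $\rho=\rho_j$, $D\le2104\rho_j$ and $\epsilon=\lambda_j\rho_j\ge L\rho_j^2/\kappa_j$ for some $0\le j\le J$. Its set $A$ has at most $Ck$ elements, also in rejected trials, because oversized samples are rejected before any evaluation. By Proposition \ref{propreg}, the call makes at most $C\sqrt{\kappa_j}\log k$ evaluations, at points of $Z$ with at most $Ck+26\kappa_j+r+1$ nonzero entries. For each $j$, the expected number of calls is at most two, and $\sum_j\sqrt{\kappa_j}\le C\sqrt k$. The step \eqref{fin} adds one evaluation, at a point with at most $|A_J|+r+1$ nonzero entries. \qed

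\bigskip\noindent{\bf The proof of Proposition \ref{lower}}:
In (a), (b) and (d), let $z:=(R/N,\dots,R/N)\in\RR^N$.

(a) Choose a power of two $N\in[2s,4s)$ and an $N\times N$ Hadamard matrix $H$. Let $f(x,y):=LN^{-1/q}\langle y,H(x-z)\rangle$, so that $[z;0]$ is a saddle point. The gradient of each component of $F$ has $\ell_q$-norm $L$. For $p=2$, the Euclidean Lipschitz constant is also $L$. If $\|x\|_0\le s$, then
\[
\|F(x,y)\|_\infty\ge LN^{-1/q}\frac{\|H(x-z)\|}{\sqrt N}=LN^{-1/q}\|x-z\|\ge\frac{LR}{\sqrt2\,N^\gamma}\ge\frac{LR}{6s^\gamma}.
\]

(b) Take $N=2s$ and $F(u):=L\|u-z\|_p\,e_1$. If $\|u\|_0\le s$, then $\|u-z\|_p\ge s^{1/p}R/(2s)$.

(c) Let $f(x,y):=\frac L2\sum_{i=1}^ny_i(x_i-x_{i-1})$, where $x_0:=R/n$ is a constant. Assumptions \ref{mono} and \ref{eucl} hold, with the solution $x_i=R/n$, $y=0$. If $x_n=0$, then the $n$ partial derivatives in $y$ sum to $-LR/(2n)$, so the residual is at least $LR/(2n^2)$. Order the variables as $y_1,x_1,\dots,y_n,x_n$. If a point vanishes beyond the first $t-1$ variables, then $F$ vanishes there beyond the first $t$.

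Place the $x$-variables and the $y$-variables at uniformly random distinct positions in two blocks of $N$ coordinates each. The other coordinates do not enter $f$. We may assume that the method makes exactly $n$ queries, and we regard its output as query $n+1$. Consider a modified oracle that, before answering query $t$, sets all variables beyond the first $t-1$ to zero. With this oracle, query $t$ depends only on the random seed and on the positions of the first $t-1$ variables. Its support therefore contains a later variable with probability at most $2ns/(N-n)$.

For large $N$, with probability at least $3/4$ this happens for no $t\le n+1$. On that event the run agrees with the run on the true oracle, and the output has $x_n=0$. So for some placement the residual is at least $LR/(2n^2)$ with probability at least $3/4$, which proves the claim.

(d) For $x\in\RR^N$ and $y\in\RR$, let
\[
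f(x,y):=\frac L4\|x-z\|^2+\frac{Ly}{2\sqrt N}\Big(\sum_{i=1}^Nx_i-R\Big).
\]
Its operator is $L$-Lipschitz and vanishes at $[z;0]$. Both methods are built from evaluations of $F$, linear combinations and componentwise shrinkage, and these operations commute with permutations of the $x_i$. So all iterates and their averages satisfy $x_1=\dots=x_N$. If this common value is zero, then $|\nabla_yf|=LR/(2\sqrt N)>\varepsilon$. Otherwise the point has at least $N$ nonzero entries. \qed

\end{document}
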